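# A critical exponent for the maximum principle in the inf-convolution BV model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study denoising with the spatio-temporal infimal convolution of two total variations, for constant weights on a box, bounded data and an $L^q$ fitting term. For $1<q\le 2$, in every dimension, the solutions are bounded in $L^{2q}$ uniformly in the regularization parameter $\varepsilon$, and they converge to the datum in $L^{2q}$. If neither pair of weights dominates the other, the exponent $2q$ is optimal. In that case there are continuous data whose denoised versions are unbounded in every $L^p$, $p>2q$, as $\varepsilon\to0$, and the worst-case $L^p$ norm is $\varepsilon^{2q/p-1}$ up to a logarithmic factor. For Gaussian noise the critical exponent is therefore 4.

**Key words.** inf-convolution, total variation, maximum principle, higher integrability, calibration

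**AMS subject classifications.** 49N60, 49J45, 68U10

## 1. Introduction.

In this paper we ask how much brighter than its input a denoised image sequence can be. Let $\Omega=(0,L_1)\times\dots\times(0,L_d)$, $d\ge1$, and $Q=(0,T)\times\Omega$. Given $g\in L^\infty(Q)$ and $\varepsilon>0$, we consider
$$\inf_{u\in BV(Q)}\ \varepsilon\,\mathcal N_{\lambda,\mu}(u)+\frac1q\|u-g\|_{L^q(Q)}^q, \tag{1.1}$$
where

- $1<q<\infty$, the case $q=2$ corresponding to Gaussian noise;
- $\mathcal N_{\lambda,\mu}(u)=\inf_v F_\lambda(u-v)+F_\mu(v)$, with constant weights $\lambda,\mu\in(0,\infty)^2$ and
$$F_\alpha(w)=\alpha_1|D_xw|(Q)+\alpha_2|D_tw|(Q).$$

This is the denoising case of the model of Bergounioux and Papoutsellis [5]. It is a variant, with separate space and time terms, of the regularizer of Holler and Kunisch [9]; see [4] for a numerical study of the latter. It is shown in [5] that $\mathcal N_{\lambda,\mu}$ is equivalent to the total variation. For a single total variation, the solution $u_\varepsilon$ satisfies $\|u_\varepsilon\|_\infty\le\|g\|_\infty$ for every $\varepsilon$. We determine how much of this maximum principle survives the inf-convolution:

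> For which $p$ does $\|u_\varepsilon\|_{L^p}\le C\|g\|_{L^\infty}$ hold with $C$ independent of $\varepsilon$?

If $\lambda\le\mu$ componentwise, then $\mathcal N_{\lambda,\mu}=F_\lambda$ and the maximum principle holds. The same is true if $\mu\le\lambda$. The remaining case is
$$(\lambda_1-\mu_1)(\lambda_2-\mu_2)<0. \tag{1.2}$$
It contains the usual choice $\lambda=(\kappa,1)$, $\mu=(1,\kappa)$ with $\kappa>1$.

Under (1.2) and for $1<q\le2$, we prove that the answer is **exactly $p\le 2q$, in every dimension**. For $2q<p\le\infty$ and small $\varepsilon$ we obtain
$$c\,\frac{\varepsilon^{2q/p-1}}{|\log\varepsilon|}\ \le\ \sup_{\|g\|_\infty\le1}\|u_\varepsilon\|_{L^p(Q)}\ \le\ C\,\varepsilon^{2q/p-1}. \tag{1.3}$$
Thus weaker regularization allows a larger overshoot. The lower bound, and the existence of continuous data with unbounded solutions, hold for all $1<q<\infty$.

The closest work we know is by Bredies, Iglesias and Mercier [6]. They prove boundedness of minimizers for total variation regularization and for the inf-convolution of first and second order total variations. Their parameter-uniform bounds rely on a source condition, which we do not assume. Second order regularizers are known to violate the maximum principle, see [8] and the references therein. Here both regularizers are of first order, and each of them obeys it. We are not aware of an earlier parameter-uniform estimate above $L^q$ for (1.1) with general bounded data, nor of an example of unbounded overshoot.

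Several tools are borrowed. The truncation argument goes back to Stampacchia [11]. Lemma 1 is the inequality behind complete accretivity [3]. Lemma 2 is a dyadic form of an estimate of Brezis, Seeger, Van Schaftingen and Yung [7, Theorem 1.4]. Certifying minimizers by vector fields is classical, see [1], and [10] for rectilinear anisotropies.

Section 2 collects the tools and Section 3 proves the upper bounds. Section 4 constructs the solutions which show that they are sharp. The last section lists what is left open.

## 2. Preliminaries.

We set $n=d+1$ and $\phi(s)=|s|^{q-2}s$, and we write $[s]_\alpha^\beta=\min(\beta,\max(\alpha,s))$. Unless stated otherwise, the constants $c,C$ depend only on $Q,\lambda,\mu,q$. We refer to [2] for the coarea formula, slicing and the Sobolev–Poincaré inequality.

### 2.1. The decoupled problem.

Writing $u=v-z$, problem (1.1) becomes the minimization over $BV(Q)\times BV(Q)$ of
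$$\mathcal E(v,z)=\varepsilon F_\mu(v)+\varepsilon F_\lambda(z)+\tfrac1q\|v-z-g\|_q^q .$$
We may normalize $\int z=0$. Minimizing sequences are then bounded in $BV\times BV$, so a minimizing pair exists. The difference $u_\varepsilon[g]=v-z$ is unique by strict convexity. We never need uniqueness of the pair. The following facts will be used.

- Comparison with $(0,0)$ gives $\min\mathcal E\le\|g\|_q^q/q$ and $\|u_\varepsilon\|_q\le2\|g\|_q$.
- Since smooth functions are dense in $L^q$, $\min\mathcal E\to0$ as $\varepsilon\to0$.
- For $A>0$, $u_\varepsilon[Ag]=A\,u_{\varepsilon A^{1-q}}[g]$.
- If $g_m\to g$ in $L^q$, then compactness, lower semicontinuity and uniqueness give $u_\varepsilon[g_m]\to u_\varepsilon[g]$ in $L^1$. Hence $g\mapsto\|u_\varepsilon[g]\|_p$ is lower semicontinuous for $L^q$ convergence.

### 2.2. Two inequalities on the torus.

Let $\mathbb T$ be the torus with periods $2T,2L_1,\dots,2L_d$, and let $\ell_0=\min(T,L_1,\dots,L_d)$. We use the same notation $F_\alpha$ on $\mathbb T$, and we set $\Delta_hw=w(\cdot+h)-w$.

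**Lemma 1.** *If $\Phi$ is nondecreasing and 1-Lipschitz, and $w,w'\in BV(\mathbb T)$, then*
$$F_\alpha\big(w+\Phi(w'-w)\big)+F_\alpha\big(w'-\Phi(w'-w)\big)\le F_\alpha(w)+F_\alpha(w').$$

*Proof.* For smooth functions, the gradients on the left are $(1-\Phi')\nabla w+\Phi'\nabla w'$ and $\Phi'\nabla w+(1-\Phi')\nabla w'$, so the claim follows from convexity. In general, mollify and use lower semicontinuity. $\square$

**Lemma 2.** *Let $\beta\ge2$, $0<\rho\le\ell_0$ and $h_j\in[0,2^{-j}\rho]^n$ for $j\ge0$. For every $w\in BV(\mathbb T)$,*
$$\sum_{j\ge0}2^j\beta^j\,\big|\{|\Delta_{h_j}w|>\beta^j\}\big|\le C\rho\,TV(w).$$

*Proof.* The function $\Delta_hw$ is a sum of $n$ translated differences along the axes. We may therefore take all $h_j$ parallel to one axis, with thresholds $\beta^j/n$. By slicing, it suffices to work on a circle. Let $\nu=|Dw|$ on that circle.

Cut the circle into equal half-open arcs of length $\rho'\in[\rho,2\rho]$ and subdivide them dyadically. Call an arc $I$ of generation $j=j(I)$ *charged* if $\nu(I)>\beta^j/(2n)$. Almost every point where $|\Delta_{h_j}w|>\beta^j/n$ lies in a charged arc of generation $j$, or in the arc preceding one. The sum is thus at most $2\rho'\sum_{I\text{ charged}}\beta^{j(I)}$.

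There are finitely many charged arcs, and each is an ancestor of, or equal to, a minimal one. The minimal ones are disjoint. Since $\sum_{i\le j}\beta^i\le2\beta^j$,
$$\sum_{I\text{ charged}}\beta^{j(I)}\le2\sum_{I\text{ minimal}}\beta^{j(I)}\le4n\,\nu(\text{circle}).\qquad\square$$

## 3. Integrability results.

Condition (1.2) is not needed in this section. We start with a fixed parameter.

**Theorem 3.1.** *Let $1<q<\infty$ and $\|g\|_\infty\le1$. If $(v,z)$ minimizes $\mathcal E$, then $v$ and $z$ take their values in a common interval of length at most $C(1+1/\varepsilon)$. In particular, $\|u_\varepsilon\|_\infty\le C(1+1/\varepsilon)$.*

*Proof.* Put $u=v-z$, $m=\max(v,z)$ and $A_k=\{m>k\}$. We truncate both components at the same level. The function $u_k=\min(v,k)-\min(z,k)$ lies between $0$ and $u$, and it equals $u$ outside $A_k$. By convexity, $|u_k-g|^q\le|u-g|^q+1$. Minimality and the coarea formula give
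$$\varepsilon F_\mu((v-k)_+)+\varepsilon F_\lambda((z-k)_+)\le|A_k|/q .$$
Hence $TV((m-k)_+)\le C|A_k|/\varepsilon$.

Choose $k^+$ with $|\{m>k^+\}|\le\frac34|Q|\le|\{m\ge k^+\}|$. For $k\ge k^+$, the Sobolev–Poincaré and Hölder inequalities yield
$$Y(k):=\int_Q(m-k)_+\le C\varepsilon^{-1}|A_k|^{1+1/n}.$$
Since $Y'=-|A_k|$ a.e., we get $(Y^{1/(n+1)})'\le-c\,\varepsilon^{n/(n+1)}$ as long as $Y>0$. As $Y(k^+)\le C/\varepsilon$, it follows that $m\le k^++C/\varepsilon$.

Symmetrically, $\min(v,z)\ge k^--C/\varepsilon$, where $|\{\min(v,z)\le k^-\}|\ge\frac34|Q|$. Finally, $|u|\ge k^+-k^-$ on at least half of $Q$, and $\|u\|_q\le2|Q|^{1/q}$. Therefore $k^+-k^-\le C$. $\square$

The next estimate is uniform in $\varepsilon$.

**Theorem 3.2.** *Let $1<q\le2$. For every $g\in L^\infty(Q)$ and every $\varepsilon>0$,*
$$\|u_\varepsilon-g\|_{2q}^{2q}\le C\,\|g\|_\infty^q\,\min\mathcal E .$$

*Proof.* By scaling we assume $\|g\|_\infty=1$. Let $(v,z)$ be a minimizing pair, and set $u=v-z$, $\omega=g-u$ and $\xi=\phi(\omega)$. All these functions are bounded by Theorem 3.1.

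*Step 1: optimality conditions.* Minimizing in each component separately, we obtain for all bounded $w\in BV(Q)$
$$\varepsilon F_\mu(v+w)\ge\varepsilon F_\mu(v)+\int\xi w,\qquad \varepsilon F_\lambda(z+w)\ge\varepsilon F_\lambda(z)-\int\xi w. \tag{3.1}$$
Extend all functions to $\mathbb T$ by even reflection. This creates no variation on the reflecting hyperplanes. Summing over the $2^n$ copies of $Q$ shows that (3.1) holds on $\mathbb T$.

In particular $|\int\xi w|\le\varepsilon F_\mu(w)$. Testing with the characteristic function of an axis-parallel cube $K$ of side $r\le\ell_0$ gives
$$\Big|\frac1{|K|}\int_K\xi\,\Big|\le\frac{C_1\varepsilon}{r}. \tag{3.2}$$
Put $\rho=C_1\varepsilon$. If $\rho>\ell_0$, then $|\omega|\le C$ by Theorem 3.1, and the claim follows from $\|\omega\|_q^q\le q\min\mathcal E$. We assume from now on that $\rho\le\ell_0$.

*Step 2: comparison with translates.* Fix $h$ and $k\ge1$. Write $\Delta=\Delta_h$ and
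$$\Phi(s)=\operatorname{sign}(s)(|s|-k)_+,\qquad \mathcal B(h,k)=\{|\Delta v|>k\}\cup\{|\Delta z|>k\}.$$
Apply (3.1) to $v$ with $w=\Phi(\Delta v)$, and to $v(\cdot+h)$ with $w=-\Phi(\Delta v)$. By Lemma 1, $\int\Delta\xi\,\Phi(\Delta v)\ge0$. In the same way, $\int\Delta\xi\,\Phi(\Delta z)\le0$.

We can write $\Phi(\Delta v)-\Phi(\Delta z)=\vartheta\,\Delta u$, where $0\le\vartheta\le1$, $\vartheta=0$ outside $\mathcal B(h,k)$, and $\vartheta\ge\frac12$ where $|\Delta u|\ge4k$. Thus $\int\vartheta\,\Delta\xi\,\Delta u\ge0$. Now $\Delta u=\Delta g-\Delta\omega$ with $|\Delta g|\le2$, and $\Delta\xi$ has the sign of $\Delta\omega$. Hence
$$\int_{\mathbb T}\vartheta\,|\Delta\xi|\,(|\Delta\omega|-2)\le0 .$$

Since $q\le2$, we have $|\Delta\xi|\le2|\Delta\omega|^{q-1}$. So the integrand is at least $-8$ everywhere, and it vanishes outside $\mathcal B(h,k)$. Where $|\Delta\xi|>12k^{q-1}$, we have $|\Delta\omega|\ge6k$ and $|\Delta u|\ge4k$, so the integrand is at least $2k|\Delta\xi|$. We conclude that
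$$k\int_{\mathbb T}\big(|\Delta_h\xi|-12k^{q-1}\big)_+\le4\,|\mathcal B(h,k)|. \tag{3.3}$$

*Step 3: summation over scales.* Let $\beta=2^{1/(q-1)}\ge2$ and $k=\beta^j$, so that $k^{q-1}=2^j$. By (3.2), the mean of $\xi$ on a cube of side $2^{-j}\rho$ is at most $2^j$ in absolute value. At a point where $|\xi|>14\cdot2^j$, the mean of $(|\Delta_h\xi|-12\cdot2^j)_+$ over $h\in[0,2^{-j}\rho]^n$ is therefore at least $2^j$. Averaging (3.3) gives
$$2^j\beta^j\,|\{|\xi|>14\cdot2^j\}|\le4\int_{[0,1]^n}|\mathcal B(2^{-j}\rho y,\beta^j)|\,dy .$$
Multiply by $2^j\beta^j=\beta^{qj}$, sum over $j\ge0$, and apply Lemma 2 to $v$ and $z$ for each $y$. With $c_q=14^{1/(q-1)}$,
$$\sum_{j\ge0}\beta^{2qj}\,|\{|\omega|>c_q\beta^j\}|\le C\varepsilon\,\big(TV(v)+TV(z)\big)\le C\min\mathcal E .$$
This controls the integral of $|\omega|^{2q}$ over $\{|\omega|>c_q\}$. On the complement, $|\omega|^{2q}\le C|\omega|^q$. $\square$

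**Corollary 3.1.** *Let $1<q\le2$ and $g\in L^\infty(Q)$. Then $\|u_\varepsilon\|_{2q}\le C\|g\|_\infty$ for all $\varepsilon>0$, and $u_\varepsilon\to g$ in $L^{2q}(Q)$ as $\varepsilon\to0$. The upper bound in (1.3) holds for $\varepsilon\le1$.*

*Proof.* The first two claims follow from Theorem 3.2 and Section 2.1. For the last one, interpolate between $L^{2q}$ and the $L^\infty$ bound of Theorem 3.1. $\square$

*Remark 3.1.* The proofs above apply unchanged to two total variations built from any norms on $\mathbb R^n$ that are invariant under sign changes of the coordinates. In particular, they cover the two-component regularizer of [9] with weighted Euclidean norms.

## 4. Sharpness via calibrations.

We now assume (1.2), and we allow any $q\in(1,\infty)$. After exchanging $\lambda,\mu$ if necessary, and dilating space and time, we may suppose that
$$\mu=(a,b),\qquad\lambda=(1-a,1-b),\qquad 0<a<\tfrac12<b<1 .$$
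We set $\delta=\min\{a,\,1-b,\,\frac12-a,\,b-\frac12\}$ and $\gamma=1/\delta$. Then
$$2\delta\le|\mu_i-\lambda_i|\le1-2\delta,\qquad 2\delta\le b-a. \tag{4.1}$$

All our functions depend only on $x=x_1$ and $t$, so we work in the plane. The indices $1$ and $2$ refer to $x$ and $t$, and the $x$-axis is called horizontal.

### 4.1. Calibrated pairs.

A bounded field $\sigma$ is *regular* if $\sigma_1$ is uniformly Lipschitz in $x$ and $\sigma_2$ is uniformly Lipschitz in $t$. Let $v,z$ be step functions with finitely many piecewise smooth jump curves. We say that regular fields $\sigma,\tau$ *calibrate* $(v,z)$ if the following two conditions hold.

- **(C1)** $|\sigma_i|\le\mu_i$, $|\tau_i|\le\lambda_i$ and $\operatorname{div}(\sigma+\tau)=0$.
- **(C2)** On almost every line directed by $e_i$, we have $\sigma_i=\varsigma\mu_i$ at each jump of $v$ of sign $\varsigma$, and $\tau_i=\varsigma\lambda_i$ at each jump of $z$ of sign $\varsigma$.

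These conditions are preserved by isotropic dilations, and by multiplying $v,z$ by a positive constant.

**Lemma 3.** *Suppose that $\sigma,\tau$ calibrate $(v,z)$ on $(0,L_1)\times(0,T)$ and have zero normal components on its boundary. Then*
$$v-z=u_\varepsilon[g]\qquad\text{for}\qquad g=v-z-\phi^{-1}(\varepsilon\operatorname{div}\sigma).$$

*Proof.* Slicing and integration by parts give $F_\mu(w)\ge-\int_Qw\operatorname{div}\sigma$ for all $w\in BV(Q)$, with equality for $w=v$. The same holds for $F_\lambda$, $\tau$ and $z$. Since $\varepsilon\operatorname{div}\sigma=-\varepsilon\operatorname{div}\tau=\phi(v-z-g)$, we get
$$\mathcal E(v',z')\ge\int_Q\Big(\tfrac1q|u'-g|^q-\phi(v-z-g)\,u'\Big),\qquad u'=v'-z',$$
with equality at $(v,z)$. The integrand is minimal at $u'=v-z$. $\square$

It is convenient to construct $J=\sigma+\tau$ first and to split it afterwards. For $|j|\le1$, the interval
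$$[-\mu_i,\mu_i]\cap[j-\lambda_i,j+\lambda_i]$$
contains $\mu_ij$ and has length at most $1-|j|$. Let $\Sigma_i(j,\theta)$ be equal to its left endpoint for $\theta=-1$, to $\mu_ij$ for $\theta=0$, and to its right endpoint for $\theta=1$, with affine interpolation in between.

A jump of sign $\varsigma$ in direction $e_i$ is *admissible* for $J$ if
$$\varsigma J_i\ge\mu_i-\lambda_i\quad\text{(jump of }v),\qquad\qquad \varsigma J_i\ge\lambda_i-\mu_i\quad\text{(jump of }z).$$

**Lemma 4.** *Let $J,\theta$ be regular, with $\operatorname{div}J=0$ and $|J_i|,|\theta_i|\le1$. Then $\sigma_i=\Sigma_i(J_i,\theta_i)$ and $\tau=J-\sigma$ are regular and satisfy (C1), and*
$$|\partial_i\sigma_i|\le|\partial_iJ_i|+(1-|J_i|)\,|\partial_i\theta_i|. \tag{4.2}$$
*Condition (C2) holds at every jump where $\varsigma J_i=1$. It also holds at every admissible jump of $v$ where $\theta_i=\varsigma$, and at every admissible jump of $z$ where $\theta_i=-\varsigma$.*

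*Proof.* The function $\Sigma_i$ is 1-Lipschitz in $j$ and $(1-|j|)$-Lipschitz in $\theta$, which gives (4.2). For $j=1$ the interval reduces to $\{\mu_i\}$. Its right endpoint is $\mu_i$ when $j\ge\mu_i-\lambda_i$, and its left endpoint is $j-\lambda_i$ when $j\ge\lambda_i-\mu_i$. This treats $\varsigma=1$, and $\varsigma=-1$ is symmetric. $\square$

Suppose that the jumps on each line directed by $e_i$ are at least $1/2$ apart. The required values of $\theta_i$ are then obtained by summing tent functions of height $\pm1$ and half-width $1/4$. We call this the *tent choice*.

### 4.2. Combs.

By (4.1), jumps of $v$ across vertical segments are admissible as soon as $|J_1|\le\delta$. Jumps of $z$ across horizontal segments are admissible as soon as $|J_2|\le\delta$. We call these segments *light*. The horizontal jump segments of $v$ and the vertical ones of $z$ are *heavy*. They can be made admissible by a local modification.

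**Lemma 5.** *Let $J$ be regular and divergence free. Let $\Gamma=[x',x'']\times\{t_0\}$ with $x''-x'\ge2$, and let $\Gamma^*=[x',x'']\times[t_0-2\gamma,t_0+2\gamma]$. Assume that inside $\Gamma^*$ we have $J_1=0$ and $|J_2|\le\delta$, and that $v$ is constant on each side of $\Gamma$. Then $v$ and $J$ can be modified in $\Gamma^*$ so that:*

- *$J$ stays regular and divergence free, with $|J_i|\le1$ in $\Gamma^*$, and $\partial_iJ_i$ changes by at most 1;*
- *$v$ takes the same two values in $\Gamma^*$;*
- *the jumps of $v$ in $\Gamma^*$ are admissible, lie on axis-parallel segments, and are at least $1/2$ apart on almost every axis-parallel line.*

*The same holds for vertical jump segments of $z$, with the axes exchanged.*

*Proof.* Divide $[x',x'']$ into an even number of equal intervals, of length in $[\frac12,1]$. Let $\psi$ vanish at $x'$ and have slopes $+1$ and $-1$ alternately on these intervals. Let $\zeta$ be odd and piecewise affine, with nodes $\zeta(0)=0$, $\zeta(\gamma)=1$, $\zeta(2\gamma)=0$, and zero beyond. Let $\varsigma$ be the sign of the jump across $\Gamma$.

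Move this jump to the square wave $t=t_0+\gamma\psi'(x)$. Add $(-\partial_t\chi,\partial_x\chi)$ to $J$, where $\chi=\varsigma b\,\psi(x)\zeta(t-t_0)$ in $\Gamma^*$ and $\chi=0$ elsewhere. Then $|J_1|\le b/\gamma\le\delta$ and $|J_2|\le b+\delta\le1$ in $\Gamma^*$. On the horizontal parts of the wave,
$$\varsigma J_2\ge b-\delta\ge2b-1=\mu_2-\lambda_2 .$$
All other jumps lie on vertical lines through subdivision points, and they are light. For $z$, exchange the axes and replace $b$ by $1-a$. $\square$

We refer to this operation as *combing* $\Gamma$.

### 4.3. The pinwheel.

In the following construction, $v$ and $z$ both jump by $M$ along the four arms of a cross. These jumps cancel in $v-z$, up to a bounded error. The arms are slightly offset, and the two components connect them in opposite ways at the center. This produces a spike of height $M$ which the datum does not see.

**Proposition 4.1.** *For every integer $M\ge2$ there is a pair $(v,z)$ on $\mathbb R^2$, calibrated by fields $\sigma,\tau$, with the following properties:*

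- *$v,z,\sigma,\tau$ are supported in a square of side $CM\log M$;*
- *$|v-z-\phi^{-1}(\operatorname{div}\sigma)|\le C$ almost everywhere;*
- *$v-z=-M$ on a square of side $cM^{1-q}$.*

*Proof.* We build Lipschitz functions $V,Z$ and set, before combing,
$$v=\lfloor V+\tfrac34\rfloor,\qquad z=\lfloor Z+\tfrac14\rfloor. \tag{4.3}$$
Throughout, $V$ and $Z$ are even under $(x,t)\mapsto(-x,-t)$, and the fields are odd.

*Step 1: the core.* Put $\ell'=\delta M^{1-q}$, $\ell=\ell'/(1+\delta)$, $H_0=\ell'-\ell$ and $B=[-\ell',\ell']^2$. With $f(s)=[(s-\ell)/H_0]_0^1$, define
$$\begin{aligned}V&=M\min\{f(x),1-f(-t)\}+M\min\{f(-x),1-f(t)\},\\ Z&=M-M\min\{f(-t),1-f(-x)\}-M\min\{f(t),1-f(x)\}.\end{aligned}$$
Inspection of the quadrants gives
$$Z-V=M\big(1-f(|x|)-f(|t|)\big)_+ .$$
So $G=(Z-V)^{q-1}$ vanishes outside $B$, and $0\le G\le\delta/\ell'$.

In $B$, set $\sigma_1^0=a[x/\ell]_{-1}^1$, $\tau_2^0=-(1-b)[t/\ell]_{-1}^1$, and
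$$\sigma^0_2=\begin{cases}b-\int_{-\ell'}^tG\,dt',&x>\ell,\\[2pt] -\int_0^t\big(G+\frac a\ell\big)\,dt',&|x|<\ell,\end{cases}\qquad \tau^0_1=\begin{cases}-(1-a)+\int_{-\ell'}^xG\,dx',&t<-\ell,\\[2pt] \int_0^x\big(G+\frac{1-b}\ell\big)\,dx',&|t|<\ell.\end{cases}$$
The remaining cases are fixed by oddness.

In the first line of each formula, the integral lies in $[0,2\delta]$. In the second line, (4.1) gives
$$|\sigma_2^0|\le\delta+a(1+\delta)\le b,\qquad |\tau^0_1|\le\delta+(1-b)(1+\delta)\le1-a .$$

We extend the fields outside $B$ as follows. For $|t|>\ell'$, put $(\sigma^0_1,\tau^0_1)=\operatorname{sign}(t)\,(a,1-a)$. For $|t|<\ell'$, continue these components constantly in $x$. For $|x|>\ell'$, put $(\sigma_2^0,\tau_2^0)=\operatorname{sign}(x)\,(b,1-b)$. For $|x|<\ell'$, continue these components constantly in $t$. Then (C1) holds in the plane, with
$$\operatorname{div}\sigma^0=-G=-\operatorname{div}\tau^0 .$$

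By symmetry, (C2) for the functions (4.3) follows from four observations.

- Where $\partial_xV>0$, we have $x>\ell$ and $t>-\ell'$, so $\sigma_1^0=a$.
- Where $\partial_tV>0$, we have $x>\ell$ and $t<-\ell$, and $G$ vanishes at this point and below it. So $\sigma^0_2=b$.
- Where $\partial_tZ>0$, we have $t<-\ell$ and $x>-\ell'$, so $\tau^0_2=1-b$.
- Where $\partial_xZ<0$, we have $x<-\ell$ and $t<-\ell$, and $G$ vanishes at this point and to its left. So $\tau_1^0=-(1-a)$.

Write $J^0=\sigma^0+\tau^0$. Outside $B$, the functions $V$ and $Z$ have a common value $W$, which varies only on four arms of width $H_0$. The rest of the proof modifies $W$ and $J^0$ far from $B$ so as to obtain compact support.

*Step 2: widening the arms.* We use coordinates $(s,r)=(x,t+\ell')$ for the right arm and $(s,r)=(t,x-\ell)$ for the upper arm. The other two arms are handled by symmetry. For $s>\ell'$ we have
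$$W=M[r/H_0]_0^1,\qquad J^0_r=1,\qquad J^0_s=j_0(r),$$
where $|j_0|\le1$ and $j_0(r)=\operatorname{sign}r$ for $|r|>2\ell'$.

Let $H_1=10\gamma M$ and $N=KM$, with a constant $K$ to be chosen. Put $R=3N+N\log(H_1/H_0)$ and
$$H(s)=\big[H_0e^{(s-2N)/N}\big]_{H_0}^{H_1}.$$
Thus $H$ varies only on $[2N,R-N]$. Fix Lipschitz functions $j_1,j_2:\mathbb R\to[-1,1]$, both equal to the sign function outside $[-3,3]$, with $j_1=-1$ on $[0,1]$ and $j_2=0$ on $[-2,2]$. Define
$$j(s,r)=\begin{cases}j_0(r),&s=N,\\ j_1(r/H(s)),&2N\le s\le R-N,\\ j_2(r/H_1),&s=R,\end{cases}$$
and interpolate affinely in $s$ on $[N,2N]$ and on $[R-N,R]$.

The ratio $\ell'/H_0$ depends only on $\delta$, and $|H'|\le H/N$. Hence there is $C_2\ge3$, independent of $K$ and $M$, such that
$$j=j_0\ \text{ for }|r|>C_2H(s),\qquad|\partial_sj|\le\frac{C_2}N,\qquad\int_{\mathbb R}|\partial_sj|\,dr\le\frac{C_2H(s)}N .$$
Fix $K$ so that $2C_2H_1/N\le\delta$. On $\{N<s\le R\}$, add to $J^0$ the field
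$$P=(j-j_0)\,e_s-\Big(\frac{C_2H(s)}N+\int_{-\infty}^r\partial_sj\,dr'\Big)e_r .$$
It is divergence free, also across $s=N$, and $-2C_2H/N\le P_r\le0$.

We do this for all four arms. The horizontal arms change $J_1$ only where $|t|<N$, and the vertical arms change it only where $|t|>N$. The same separation holds for $J_2$. So the four changes do not interfere. We obtain on $[-R,R]^2$ a regular divergence free field $J$, with $|J_i|\le1$, and with $|\partial_iJ_i|\le C$ outside $B$.

On each strip $\{N<s\le R,\ |r|<N/2\}$, redefine $W=M[r/H(s)]_0^1$ and set $\theta_r=\sin(2\pi W)$. We check the conditions of Lemma 4 there.

- In direction $e_r$, all jumps of $v,z$ are positive. They are admissible by (4.1), because $J_r\ge1-\delta$. Moreover $\theta_r=1$ at the jumps of $v$, and $\theta_r=-1$ at those of $z$.
- In direction $e_s$, jumps occur only where $2N<s<R-N$ and $0<r<H(s)$. They are negative, and $J_s=-1$ there.

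The width of the arm cancels in the last term of (4.2):
$$(1-|J_r|)\,|\partial_r\theta_r|\le\frac{2C_2H}{N}\cdot\frac{2\pi M}{H}\le C. \tag{4.4}$$

*Step 3: closing the level lines.* On $[-R,R]^2$, write $J=(-\partial_t\Psi,\partial_x\Psi)$ with $\Psi(0)=0$. Then $|\Psi|\le2R$. Let $R_1=R+2R/\delta$. Let $\eta$ equal 1 on $[-R,R]$, vanish outside $[-R_1,R_1]$, and be affine in between. Extend $\Psi$ to the plane by
$$\Psi\big([x]_{-R}^R,[t]_{-R}^R\big)\,\eta(x)\,\eta(t),$$
and extend $J$ accordingly.

The extended field is regular and divergence free, with $|J_i|\le1$, and with $|\partial_iJ_i|\le C$ outside $B$. It vanishes outside $[-R_1,R_1]^2$. Moreover,
$$|J_2|\le\delta\ \text{ if }|x|>R,\qquad|J_1|\le\delta\ \text{ if }|t|>R,\qquad J_s=0\ \text{ if }s\ge R,\ |r|\le2H_1. \tag{4.5}$$

Put $R_2=R_1+2H_1$. On the part of $\{x+t>0\}$ outside $[-R,R]^2$, set
$$W=M\Big[\min\{t+\ell',\ x-\ell,\ R_2-x,\ R_2-t\}/H_1\Big]_0^1,$$
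and extend evenly. This matches the values of Step 2 and gives $W$ compact support.

Outside $[-R,R]^2$, the jump set of $v$ and $z$ now consists of polygonal lines with axis-parallel sides. Distinct lines are at sup-norm distance at least $H_1/(2M)=5\gamma$. The sides that continue an arm are covered by (4.5), and $J=0$ within distance $2\gamma$ of the other sides. So the light sides are admissible, and Lemma 5 applies to every heavy side.

We comb all heavy sides. Their rectangles $\Gamma^*$ are disjoint, and each meets only its own polygonal line. We then make the tent choice of $\theta_i$ for all jumps outside the open square $(-R,R)^2$.

*Step 4: assembling the fields.* In $B$ we keep $\sigma^0$ and $\tau^0$. Outside $B$ we split $J$ by Lemma 4, with the values of $\theta_i$ chosen in Steps 2 and 3.

One more choice is needed for continuity. On each line directed by $e_i$ that leaves $B$, let $\theta_i$ start on $\partial B$ from a value for which $\Sigma_i(J_i,\theta_i)=\sigma_i^0$, and let it decay affinely to $0$ over a unit length. Set $\theta_i=0$ everywhere else. For each $i$, the three prescriptions have disjoint supports.

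The only jumps not yet examined lie on the arms with $\ell'<s\le N$. They are positive jumps in direction $e_r$, and $J_r=1$ there. Hence $\sigma,\tau$ calibrate $(v,z)$.

Outside $B$, (4.2) and (4.4) give $|\operatorname{div}\sigma|\le C$. There we also have $|v-z|\le2$, since $v-z\in\{0,1\}$ before combing. In $B$, we have $\phi^{-1}(\operatorname{div}\sigma)=V-Z$, which differs from $v-z$ by at most 2. On $[-\ell,\ell]^2$ we have $v=0$ and $z=M$. Finally $H_1/H_0=CM^q$, so $R_2\le CM\log M$. $\square$

### 4.4. Unbounded overshoot.

**Theorem 4.1.** *Assume (1.2) and $1<q<\infty$. For every sufficiently small $\varepsilon$ there is $g$ with $\|g\|_\infty\le1$ such that*
$$\|u_\varepsilon[g]\|_{L^p(Q)}\ge c\,\frac{\varepsilon^{2q/p-1}}{|\log\varepsilon|}\qquad\text{for all }p\in[1,\infty].$$

*Proof.* Multiply the pair of Proposition 4.1 by $A>0$, and dilate it by the factor $\varepsilon A^{1-q}$. The datum given by Lemma 3 is then $A$ times a dilate of $v-z-\phi^{-1}(\operatorname{div}\sigma)$. So it is bounded by $CA$.

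Take $M=\lfloor c'/(\varepsilon|\log\varepsilon|)\rfloor$. If $c'$ and $\varepsilon$ are small enough, the support fits into any prescribed square of $(0,L_1)\times(0,T)$. The solution equals $-AM$ on a square of side
$$c\,\varepsilon A^{1-q}M^{1-q}\ge c\,A^{1-q}\varepsilon^q .$$
Choosing $A=1/C$ gives the result. $\square$

Together with Corollary 3.1, this proves (1.3). The same phenomenon occurs for a single datum, even a continuous one.

**Theorem 4.2.** *Assume (1.2) and $1<q<\infty$. Let $\mathcal C$ be the space of functions in $C(\overline Q)$ that depend only on $(t,x_1)$, with the uniform norm. For every $g$ in a residual subset of $\mathcal C$,*
$$\limsup_{\varepsilon\to0}\|u_\varepsilon[g]\|_{L^p(Q)}=+\infty\qquad\text{for all }p>2q .$$

*Proof.* Fix $p>2q$ and $m\in\mathbb N$. By Section 2.1, the set
$$\mathcal F=\{g\in\mathcal C:\ \sup_{\varepsilon>0}\|u_\varepsilon[g]\|_p\le m\}$$
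is closed. We show that its interior is empty. Let $g_0\in\mathcal C$ and $A_0>0$.

Take a rectangular grid on $(0,L_1)\times(0,T)$, so fine that $g_0$ oscillates by at most $A_0$ on any two adjacent cells. Let $v_0$ be constant on each cell, equal to the value of $g_0$ at its center. Dilate so that all cell sides exceed $10\gamma$. Starting from $z=0$ and $J=0$, comb every interior horizontal edge across which $v_0$ jumps. Make the tent choice, and dilate back.

We obtain a calibrated pair $(v_0,0)$ with $|v_0-g_0|\le A_0$. Its fields have zero normal components on the boundary. They vanish on a square $Q_0$ in the middle of a cell, and $v_0$ is constant on $Q_0$.

Add to this pair the pinwheel of the previous proof, placed in $Q_0$ and with amplitude $A=A_0/C$. The two sets of fields have disjoint supports, so their sum calibrates the sum of the pairs. For small $\varepsilon$, the datum $g$ of Lemma 3 satisfies
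$$\|g-g_0\|_\infty\le3A_0,\qquad\|u_\varepsilon[g]\|_p>m .$$
Fix such an $\varepsilon$. Approximate $g$ in $L^q$ by elements of $\mathcal C$ that are within uniform distance $3A_0$ of $g_0$. By lower semicontinuity, one of them lies outside $\mathcal F$.

Baire's theorem, applied to all $m$ and to a sequence $p\downarrow2q$, gives a residual set on which the supremum over $\varepsilon$ is infinite for every $p>2q$. By Theorem 3.1 and scaling, the norms stay bounded when $\varepsilon$ is bounded away from 0. $\square$

## 5. Conclusion.

For constant weights on a box and $1<q\le2$, two cases occur:

- the weights are ordered, the model reduces to a single total variation, and the maximum principle holds;
- the weights are not ordered, and bounded data give solutions that are uniformly bounded in $L^p$ exactly when $p\le2q$.

Three points are not settled here. A logarithmic factor separates the two sides of (1.3); in our construction it comes from the exponential widening of the arms. For $q>2$ we only know that no exponent above $2q$ is possible. Finally, the weighted Euclidean norms of [9] satisfy the $L^{2q}$ estimate for $1<q\le 2$, but our examples use the separate space and time terms of [5], so we do not know whether the exponent is optimal for them.

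## REFERENCES

[1] F. Andreu-Vaillo, V. Caselles, and J. M. Mazón, *Parabolic Quasilinear Equations Minimizing Linear Growth Functionals*, Birkhäuser, 2004.

[2] L. Ambrosio, N. Fusco, and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[3] P. Bénilan and M. G. Crandall, *Completely accretive operators*, in Semigroup Theory and Evolution Equations, Dekker, 1991, pp. 41–75.

[4] M. Benning, C.-B. Schönlieb, T. Valkonen, and V. Vlačić, *Explorations on anisotropic regularisation of dynamic inverse problems by bilevel optimisation*, arXiv:1602.01278.

[5] M. Bergounioux and E. Papoutsellis, *An Inf-Convolution BV type model for dynamic reconstruction*, preprint hal-01401408v1, 2016.

[6] K. Bredies, J. A. Iglesias, and G. Mercier, *Boundedness and unboundedness in total variation regularization*, arXiv:2203.03264.

[7] H. Brezis, A. Seeger, J. Van Schaftingen, and P.-L. Yung, *Families of functionals representing Sobolev norms*, Anal. PDE, 17 (2024), pp. 943–979.

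[8] M. Burger, Y. Korolev, S. Parisotto, and C.-B. Schönlieb, *Total variation regularisation with spatially variable Lipschitz constraints*, arXiv:1912.02768.

[9] M. Holler and K. Kunisch, *On infimal convolution of TV-type functionals and applications to video and image reconstruction*, SIAM J. Imaging Sci., 7 (2014), pp. 2258–2300.

[10] M. Łasica, S. Moll, and P. B. Mucha, *Total variation denoising in $\ell^1$ anisotropy*, arXiv:1611.03261.

[11] G. Stampacchia, *Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus*, Ann. Inst. Fourier, 15 (1965), pp. 189–257.
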